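\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathsf{op}}}
\newcommand{\fronorm}[1]{\lVert#1\rVert_{F}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Kasym}{K_{\mathsf{asym}}}
\newcommand{\Kpert}{K_{\mathsf{pert}}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathcal{P}}

\title{Convergence in Over-parameterized Quantum Neural Networks: A Proof by Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

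\begin{document}
\maketitle

\begin{abstract}
A quantum neural network (QNN) makes predictions by measuring the output of a parameterized quantum circuit. You, Chakrabarti, Chen and Wu showed that the training of a deep random QNN is governed by a time-dependent Gram matrix, and that the loss decays exponentially if the eigenvalues of this matrix stay away from zero. Their argument combines matrix concentration, a bounded-differences inequality and chaining. In this work, we replace these tools with one summation by parts and the law of large numbers. The resulting estimate is deterministic and holds at all parameter values at once, so randomness has to be examined only at initialization. We recover the full convergence theorem, for all training times and with the stated rate or better. We also derive their sublinear lower bound for Pauli measurements from Taylor's formula, under weaker hypotheses.
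\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum neural network (QNN) applies a circuit $U(\theta)$ with $p$ real parameters to an input state and reports the expected value of a measurement $M_0$. Training adjusts $\theta$ by a gradient method until these values match the labels. The loss is non-convex, so both the success and the speed of training require explanation.

\paragraph{Tangent kernels for QNNs}
For wide classical networks, one explanation is that the residuals follow a linear equation whose matrix, the neural tangent kernel, is nearly constant in time \citep{jacot}. A similar picture was proposed for QNNs by \citet{liu}. Two theorems of \citet{you23} describe what happens instead. Their Theorem~3.2 says that with a Pauli measurement and labels $\pm1$, the loss decays no faster than $1/t^2$. Their Theorem~4.2, the main technical result, concerns random circuits with large $p$. It says that if an explicit, time-dependent Gram matrix $\Kasym(t)$ has all its eigenvalues above $C_0$, then with high probability
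\[
 L(t)\le L(0)\exp(-C_0t/2).
\]

\paragraph{The existing proof}
The difficulty in the second theorem is to keep an average $Y(\theta)$ over the $p$ layers close to its mean, although training makes the layers dependent and moves the terms of the average by amounts of order one. \citet[Appendix~B]{you23} adapt a method of \citet{you22}. They use the matrix Hoeffding inequality at initialization and bound the speed of the parameters. They then resample one layer at a time to obtain sub-Gaussian increments from McDiarmid's inequality, and apply a matrix version of Dudley's inequality. The outcome is an error of order $T/\sqrt p$ on an interval $[0,T]$ on which the loss is assumed to decay exponentially.

\paragraph{Contributions}
We give a short, self-contained proof of the linear convergence theorem (Theorem~\ref{thm:linear}). Its basis is that \emph{consecutive layers are rotated by almost the same rotation}. Summation by parts turns this into the inequality
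\[
 \opnorm{Y(\theta)-I}\le\bigl(1+4\opnorm{H}\norm{\theta-\theta(0)}_1\bigr)\,\sigma
 \qquad\text{for every }\theta\in\mathbb R^p .
\]
Here $H$ generates the gates, and $\sigma$ is $1/p$ times the largest norm of a partial sum of $p$ i.i.d.\ centered matrices. Hence $\sigma\to0$ by the law of large numbers. A standard path-length argument bounds $\norm{\theta(t)-\theta(0)}_1$ independently of $p$ and $t$, which finishes the proof. The dependence of the trajectory on the random circuit needs no analysis, and no time horizon appears. A concentration inequality is used only to give an explicit threshold for $p$.

We also prove the sublinear bound (Theorem~\ref{thm:slow}) without the kernel matrix or the eigenspace decomposition of the original proof. This version allows mixed states and any measurement of norm at most one.

\paragraph{Connections to previous works}
The model, the matrices $Y$ and $\Kasym$, the equations of motion, and the rewriting of the circuit in terms of independent generators are due to \citet{you22,you23}. We derive again the identities that we need. The path-length argument is the usual one under a local Polyak--\L{}ojasiewicz inequality \citep{polyak,oymak,chatterjee}. Summation by parts against slowly varying weights goes back to Abel and is common in stochastic approximation \citep{kushner}; \citet{chizat} uses stochastic approximation across layers to study deep classical residual networks. The scalar inequality behind Theorem~\ref{thm:slow} is classical and is often named after \citet{glaeser}. The step we contribute is Lemma~\ref{lm:abel}, which we have not seen applied to this problem.

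Other analyses of QNN training work under different assumptions. \citet{abedi} and \citet{girardi} prove lazy training as the number of qubits grows, whereas the dimension is fixed here. \citet{zhang} obtain exponential and polynomial regimes for deep QNNs, assuming that a certain ratio of derivatives is constant at late times. We know of no proof of the linear convergence theorem other than the original one.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Quantum neural networks}
An ansatz in dimension $d$ is a map
\begin{equation}\label{eq:ansatz}
 U(\theta)=U_pe^{-\ii\theta_pH^{(p)}}\cdots U_1e^{-\ii\theta_1H^{(1)}}U_0,
 \qquad\theta\in\mathbb R^p,
\end{equation}
with unitaries $U_l$ and non-zero traceless Hermitian generators $H^{(l)}$. A measurement is a Hermitian matrix $M_0$, and we put $M(\theta)=U(\theta)^\dagger M_0U(\theta)$.

\begin{definition}[Periodic ansatz]\label{def:periodic}
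The ansatz \eqref{eq:ansatz} is \emph{periodic} if all the $H^{(l)}$ equal one matrix $H$, and $U_0,\dots,U_p$ are independent and Haar distributed on $SU(d)$.
\end{definition}

\paragraph{Training by gradient flow}
A training set $\mathcal S=\{(\rho_j,y_j)\}_{j=1}^m$ consists of density matrices and real labels. The predictions, residuals and loss are
\[
 \hat y_j=\tr(\rho_jM(\theta)),\qquad r_j=y_j-\hat y_j,\qquad L=\frac{\norm r^2}{2m}.
\]
The parameters follow $\dot\theta=-\eta\nabla L(\theta)$. The starting point $\theta(0)$ is any fixed vector, or a random vector independent of the $U_l$. The vector field is smooth and bounded, so the flow exists for all time. Zeros of $L$ are equilibria, so by uniqueness $L(0)>0$ implies $L(t)>0$ for all $t$.

\paragraph{Other notations}
We write $\norm\cdot$ and $\norm\cdot_1$ for the Euclidean and $\ell_1$ norms, and $\opnorm\cdot$ and $\fronorm\cdot$ for the operator and Frobenius norms. The traceless Hermitian $d\times d$ matrices form a Euclidean space $\hh$ of dimension $n=d^2-1$, with $\ip BC=\tr(BC)$. Norms and transposes of linear maps on $\hh$ refer to this inner product. For $B\in\hh$, let $\PP(B)$ be the rank-one map $C\mapsto\ip BC\,B$. If $Q$ is an orthogonal map of $\hh$, then $\PP(QB)=Q\PP(B)Q^T$.

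\section{Sublinear Convergence of QNNs}
\label{sec:slow}

\paragraph{Derivatives of the predictions}
Let $V_l(\theta)$ be the part of the circuit that acts before the $l$-th parameterized gate, so that $V_1=U_0$ and $V_{l+1}=U_le^{-\ii\theta_lH^{(l)}}V_l$. Define the following elements of $\hh$:
\[
 H_l(\theta)=V_l(\theta)^\dagger H^{(l)}V_l(\theta),\qquad A_j(\theta)=\ii[M(\theta),\rho_j].
\]
Differentiating \eqref{eq:ansatz} in $\theta_l$ gives $\partial_lU=-\ii UH_l$, and $H_l$ does not depend on $\theta_l$. Therefore
\begin{equation}\label{eq:deriv}
 \partial_lM=\ii[H_l,M],\qquad
 \partial_l^2M=-[H_l,[H_l,M]],\qquad
 \partial_l\hat y_j=\ip{H_l}{A_j}.
\end{equation}

\paragraph{Labels at the edge of the range}
If the predictions lie in $[-1,1]$ and the labels are $\pm1$, no residual can change sign. A smooth function of one sign has a small derivative wherever its value is small. This is enough to rule out a linear rate.

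\begin{theorem}[Sublinear convergence; cf.\ {\citealp[Theorem~3.2]{you23}}]\label{thm:slow}
Let $\opnorm{M_0}\le1$, let all labels be $\pm1$, and suppose $L(0)>0$. For any input states, any ansatz \eqref{eq:ansatz} and all $t\ge0$,
\[
 L(t)\ge\frac1{(c_0+c_1t)^2},\qquad
 c_0=L(0)^{-1/2},\quad c_1=8\sqrt2\,\eta\sum_{l=1}^p\opnorm{H^{(l)}}^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:slow}. The original statement is the case of pure states and eigenvalues $\pm1$, with the constant $8\sqrt2$ rounded up to $12$.

\section{Linear Convergence of Over-parameterized QNNs}
\label{sec:linear}

From now on the ansatz is periodic, while $\mathcal S$ and $M_0$ are arbitrary. We use the learning rate of \citet{you23} and fix some constants:
\[
 Z=\frac{\tr(H^2)}{d^2-1},\qquad \eta=\frac m{pZ},\qquad
 h=\opnorm H,\qquad b=\norm y+\sqrt m\,\opnorm{M_0}.
\]
Note that $\norm r\le b$ at every $\theta$. Put
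\[
 Y(\theta)=\frac1{pZ}\sum_{l=1}^p\PP(H_l(\theta)),\qquad A=\sum_{j=1}^mr_jA_j .
\]
By \eqref{eq:deriv} and the chain rule, the gradient flow satisfies
\begin{equation}\label{eq:motion}
 \dot\theta_l=\frac{\ip{H_l}A}{pZ},\qquad
 \dot r_j=-\ip{A_j}{YA},\qquad
 \dot M=\ii[YA,M].
\end{equation}
Thus $\dot r=-(\Kasym+\Kpert)r$, where
\[
 (\Kasym)_{jk}=\ip{A_j}{A_k}=\tr\bigl(\ii[M,\rho_j]\,\ii[M,\rho_k]\bigr),\qquad
 (\Kpert)_{jk}=\ip{A_j}{(Y-I)A_k}.
\]

\begin{theorem}[Linear convergence; cf.\ {\citealp[Theorem~4.2]{you23}}]\label{thm:linear}
Fix $\mathcal S$, $M_0$, $H$, and numbers $C_0>0$, $\delta\in(0,1)$ and $\varepsilon\in(0,3/4]$. For all sufficiently large $p$, the following holds with probability at least $1-\delta$, simultaneously for all $T\in(0,\infty]$. If $\lambda_{\min}(\Kasym(t))\ge C_0$ on $[0,T)$, then on that interval $\opnorm{Y(\theta(t))-I}\le\varepsilon$ and
\[
 L(t)\le L(0)\,e^{-2(1-\varepsilon)C_0t}\le L(0)\,e^{-C_0t/2}.
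\]
It suffices to take
\begin{equation}\label{eq:threshold}
 p\ge\frac{2d^4}{\varepsilon^2}\Bigl(1+\frac{8hb}{\sqrt{C_0Z}}\Bigr)^2\log\frac2\delta .
\end{equation}
\end{theorem}

The original theorem is the case $T=\infty$, $\varepsilon=3/4$. Its hypothesis on $\Kasym$ is itself a random event, and the statement bounds by $\delta$ the probability that the hypothesis holds while the conclusion fails. The bound on $Y$ also gives $-\varepsilon\Kasym\preceq\Kpert\preceq\varepsilon\Kasym$ on $[0,T)$.

\paragraph{Partial sums at initialization}
The proof depends on the random circuit through a single number $\sigma$, defined by
\begin{equation}\label{eq:sigma}
 G_l=H_l(\theta(0)),\quad
 X_l=\frac{\PP(G_l)}Z-I,\quad
 S_k=\sum_{l=1}^kX_l,\quad
 \sigma=\frac1p\max_{k\le p}\opnorm{S_k}.
\end{equation}
The last partial sum gives the initial error, since $Y(\theta(0))-I=S_p/p$. All the partial sums together control the error at every other point.

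\begin{lemma}[Summation by parts]\label{lm:abel}
For every choice of the unitaries $U_l$ and every $\theta\in\mathbb R^p$,
\[
 \opnorm{Y(\theta)-I}\le\bigl(1+4h\norm{\theta-\theta(0)}_1\bigr)\,\sigma .
\]
\end{lemma}

\begin{lemma}[Law of large numbers]\label{lm:lln}
The $X_l$ are i.i.d.\ and centered, with $\fronorm{X_l}\le d^2$. Consequently $\sigma\to0$ in probability as $p\to\infty$.
\end{lemma}

Estimating the terms of $Y$ one by one would give an error of order $\norm{\theta-\theta(0)}_1$, which need not be small during training. Lemma~\ref{lm:abel} gains the factor $\sigma$, so it is enough for this distance to be \emph{bounded}. Boundedness holds because each unit of $\ell_1$ distance travelled reduces $\norm r$ by a fixed amount. Appendix~\ref{app:linear} contains the proofs of both lemmas and the theorem.

\paragraph{Application: one training sample}
Let $m=1$, let $\rho$ be pure, let $y=\pm1$, and let $M_0$ be a Pauli measurement scaled by $\gamma>1$. Then $\Kasym=2(\gamma^2-\hat y^2)$. The residual keeps its sign and does not grow in absolute value, so $\hat y(t)$ stays between $\hat y(0)$ and $y$. If $|\hat y(0)|\le1$, the hypothesis of Theorem~\ref{thm:linear} therefore holds with $C_0=2(\gamma^2-1)$. This gives the rate $\gamma^2-1$ of \citet[Corollary~4.3]{you23} at finite $p$.

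\paragraph{The asymptotic dynamics}
Regard $r$, $A$ and $\Kasym$ as functions of $M$. Setting $Y=I$ in \eqref{eq:motion} gives the asymptotic dynamics of \citet{you23}:
\begin{equation}\label{eq:limit}
 \frac{d\bar M}{dt}=\ii[A(\bar M),\bar M]=\sum_{j=1}^mr_j(\bar M)\,[\bar M,[\bar M,\rho_j]],
 \qquad\bar M(0)=M(\theta(0)).
\end{equation}
One may prefer to assume the eigenvalue bound along this flow rather than along the trained network. That form of the theorem follows as well, by a comparison argument given in Appendix~\ref{app:limit}.

\begin{corollary}\label{cor:limit}
Fix $\mathcal S$, $M_0$, $H$, and numbers $C_0,\alpha>0$ and $\delta\in(0,1)$. For all sufficiently large $p$, the following holds with probability at least $1-\delta$. If $\lambda_{\min}(\Kasym(\bar M(t)))\ge C_0$ for all $t\ge0$, then for all $t\ge0$
\[
 L(t)\le L(0)e^{-C_0t/2}\qquad\text{and}\qquad\fronorm{M(\theta(t))-\bar M(t)}\le\alpha .
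\]
\end{corollary}

\section{Limitations and Outlook}
\label{sec:outlook}

As in \citet{you23}, the lower bound on $\Kasym$ is a hypothesis when $m>1$. We do not verify it for general data, and we do not revisit their Theorem~4.4, which offers evidence for it at randomly chosen global minima. The threshold \eqref{eq:threshold} grows polynomially in $d$, hence exponentially in the number of qubits, and we have not tried to optimize it.

Lemma~\ref{lm:abel} involves neither the loss, nor the optimizer, nor the Haar measure. It may therefore be useful for discrete or noisy gradient methods, and for circuits with dependent layers whose partial sums can still be controlled.

\appendix

\section{Proof for Section~\ref{sec:slow}}
\label{app:slow}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Put $f_j=1-y_j\hat y_j=|r_j|$ and $h_l=\opnorm{H^{(l)}}$. By \eqref{eq:deriv}, $|\partial_l^2f_j|\le4h_l^2$ everywhere. Taylor's formula in the $l$-th coordinate gives
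\[
 0\le f_j(\theta+se_l)\le f_j(\theta)+s\,\partial_lf_j(\theta)+2h_l^2s^2\qquad(s\in\mathbb R).
\]
The discriminant is therefore non-positive, that is, $(\partial_lf_j)^2\le8h_l^2f_j$. By the concavity of $x^{3/4}$,
\[
 |\partial_lL|\le\frac1m\sum_jf_j|\partial_lf_j|
 \le\sqrt8\,h_l\cdot\frac1m\sum_jf_j^{3/2}\le\sqrt8\,h_l\,(2L)^{3/4}.
\]
Hence $\frac d{dt}L^{-1/2}=\frac\eta2L^{-3/2}\norm{\nabla L}^2\le c_1$, and integration gives the theorem.
\end{proof}

\section{Proofs for linear convergence}
\label{app:linear}

\subsection{Proof of Lemma~\ref{lm:abel}}

\begin{proof}
Put $\phi=\theta-\theta(0)$, and define unitaries $W_1=I$ and $W_{l+1}=e^{-\ii\phi_lG_l}W_l$. Since
\[
 e^{-\ii\phi_lH}\,V_l(\theta(0))=V_l(\theta(0))\,e^{-\ii\phi_lG_l},
\]
induction gives $V_l(\theta)=V_l(\theta(0))W_l$. Thus $H_l(\theta)=Q_lG_l$, where $Q_l$ is the orthogonal map $B\mapsto W_l^\dagger BW_l$ of $\hh$. Consecutive maps are close:
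\[
 \opnorm{Q_{l+1}-Q_l}\le2\opnorm{W_{l+1}-W_l}=2\opnorm{e^{-\ii\phi_lG_l}-I}\le2h|\phi_l|.
\]
As $Q_lQ_l^T=I$, we have $\PP(H_l(\theta))/Z-I=Q_lX_lQ_l^T$. Write $X_l=S_l-S_{l-1}$, with $S_0=0$, and sum by parts:
\[
 p\,(Y(\theta)-I)=\sum_{l=1}^pQ_lX_lQ_l^T
 =Q_pS_pQ_p^T+\sum_{l=1}^{p-1}\bigl(Q_lS_lQ_l^T-Q_{l+1}S_lQ_{l+1}^T\bigr).
\]
The first term on the right has norm at most $p\sigma$. The $l$-th summand has norm at most $2\opnorm{Q_{l+1}-Q_l}\opnorm{S_l}\le4h|\phi_l|\,p\sigma$. Adding these bounds proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:lln}}

\begin{proof}
Condition on $\theta(0)$ and evaluate each $V_l$ there. The matrix $V_1=U_0$ is Haar distributed, and so is $V_{l+1}=U_le^{-\ii\theta_l(0)H}V_l$ given $U_0,\dots,U_{l-1}$. So the $V_l$ are independent Haar unitaries, and the $G_l=V_l^\dagger HV_l$ are i.i.d.

The symmetric map $\mathbb E\,\PP(G_l)$ commutes with the conjugation action of $SU(d)$ on $\hh$. This action is irreducible, so the map is a scalar. Its trace is $\tr(H^2)=nZ$, so it equals $ZI$ and $\mathbb EX_l=0$. The eigenvalues of $X_l$ are $n-1$, once, and $-1$, with multiplicity $n-1$. Hence $\fronorm{X_l}^2=n(n-1)\le d^4$.

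The law of $X_l$ does not depend on $p$, so we may extend $(X_l)$ to an infinite i.i.d.\ sequence. The strong law of large numbers gives $S_k/k\to0$ almost surely. For every $k_0$,
\[
 \sigma\le\frac{k_0d^2}p+\sup_{k>k_0}\frac{\opnorm{S_k}}k .
\]
Let $p\to\infty$ and then $k_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Put $\kappa=(1-\varepsilon)C_0\ge C_0/4$ and $R=2b/\sqrt{C_0Z}$. The radius $R$ does not depend on $p$. So by Lemma~\ref{lm:lln}, for large $p$ the event
\begin{equation}\label{eq:event}
 (1+4hR)\,\sigma\le\varepsilon
\end{equation}
has probability at least $1-\delta$. Assume that it occurs. By Lemma~\ref{lm:abel}, $\opnorm{Y-I}\le\varepsilon$ on the ball $\mathcal B=\{\theta:\norm{\theta-\theta(0)}_1\le R\}$. If $r(0)=0$, the flow is constant and we are done. Otherwise $r(t)\ne0$ for all $t$.

Let $q=\ip A{YA}$. By \eqref{eq:motion} and the Cauchy--Schwarz inequality,
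\[
 -\frac d{dt}\norm r=\frac q{\norm r},\qquad
 \norm{\dot\theta}_1^2\le p\norm{\dot\theta}^2=\frac qZ .
\]
At any time $t<T$ with $\theta(t)\in\mathcal B$,
\begin{equation}\label{eq:pl}
 q\ge(1-\varepsilon)\ip AA=(1-\varepsilon)\,r^T\Kasym r\ge\kappa\norm r^2,
\end{equation}
and therefore
\[
 -\frac d{dt}\norm r\ge\sqrt{\kappa q}\ge\sqrt{\kappa Z}\,\norm{\dot\theta}_1 .
\]
If the flow first reached the boundary of $\mathcal B$ at a time $\tau<T$, we would get
\[
 R\le\int_0^\tau\norm{\dot\theta}_1\,dt
 \le\frac{\norm{r(0)}-\norm{r(\tau)}}{\sqrt{\kappa Z}}<\frac b{\sqrt{\kappa Z}}\le R,
\]
a contradiction. So $\theta(t)\in\mathcal B$ on all of $[0,T)$. There \eqref{eq:pl} gives $\dot L=-q/m\le-2\kappa L$, which proves the theorem for sufficiently large $p$.

It remains to check that the explicit condition \eqref{eq:threshold} is sufficient. We use Hoeffding's inequality in the following form \citep[Theorem~3.5]{pinelis}: if $X_1,\dots,X_p$ are independent centered vectors in a Euclidean space with $\norm{X_l}\le a$, then for all $u\ge0$
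\[
 \Pr\Bigl[\max_{k\le p}\norm{X_1+\dots+X_k}\ge u\Bigr]\le2\exp\Bigl(-\frac{u^2}{2pa^2}\Bigr).
\]
Take the Frobenius norm, $a=d^2$ and $u=p\varepsilon/(1+4hR)$. Under \eqref{eq:threshold}, the event \eqref{eq:event} then fails with probability at most $\delta$.
\end{proof}

\section{Proof for Corollary~\ref{cor:limit}}
\label{app:limit}

\begin{proof}
The polynomial vector field $F(M)=\ii[A(M),M]$ is tangent to the compact manifold $\mathcal O$ of unitary conjugates of $M_0$. So $\bar M(t)$ exists for all time and lies in $\mathcal O$. Choose $c>0$, depending only on $\mathcal S$ and $M_0$, such that $F$ is $c$-Lipschitz on $\mathcal O$ and
\[
 \fronorm{\ii[YA,M]-F(M)}\le c\opnorm{Y-I},\qquad
 \fronorm{\ii[YA,M]}\le c\norm r
\]
for all $M\in\mathcal O$ and all linear maps $Y$ with $\opnorm{Y-I}\le1/2$. By uniform continuity, we may decrease $\alpha$ so that $\lambda_{\min}(\Kasym)$ differs by at most $C_0/2$ between points of $\mathcal O$ at distance at most $\alpha$. Choose $t_0\ge0$, and then $\varepsilon\in(0,1/2]$, with
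\[
 2cb\int_{t_0}^\infty e^{-C_0t/4}\,dt\le\frac\alpha3,\qquad
 \varepsilon e^{ct_0}\le\frac\alpha3 .
\]
We work on the event of Theorem~\ref{thm:linear} for the constants $C_0/2$, $\delta$ and $\varepsilon$.

Let $D(t)=\fronorm{M(\theta(t))-\bar M(t)}$, and let $T\in(0,\infty]$ be the first time at which $D=\alpha$. On $[0,T)$ the trained network has $\lambda_{\min}(\Kasym)\ge C_0/2$. There the theorem gives $\opnorm{Y-I}\le\varepsilon$ and $L(t)\le L(0)e^{-C_0t/2}$. Comparing \eqref{eq:motion} with \eqref{eq:limit} by Gr\"onwall's inequality, we get
\[
 D(t)\le\varepsilon(e^{ct}-1)\le\alpha/3\qquad\text{for }t<T,\ t\le t_0 .
\]
Along \eqref{eq:limit} we have $\dot r=-\Kasym r$, so $\norm{r(\bar M(t))}\le be^{-C_0t}$. On $[0,T)$ both curves therefore have speed at most $cbe^{-C_0t/4}$, and $D$ grows by at most $\alpha/3$ after time $t_0$. Hence $D\le2\alpha/3$ on $[0,T)$. By continuity $T=\infty$, and both conclusions follow.
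\end{proof}

\end{document}
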